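# A Non-resonance Criterion for Identifying Dependent Shocks in Smooth Nonlinear VAR Models with GARCH-type Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Dai and Ling (2025) showed that heteroskedasticity can replace the zero-mean or zero-median condition in a linear autoregression. We determine when it also replaces linearity and the orthogonality of the shocks. The model is $Y_t=g(Z_{t-1},\sigma_t\eta_t)$ in $\mathbb R^d$. The unknown map $g$ is smooth and invertible in the noise, and $\eta_t$ has an unknown smooth positive joint density. The vector $\log\sigma_t$ is an unspecified function of the observed past which, given the lags $Z_{t-1}$, ranges over a set with interior in an unknown subspace $L$. Within this class, for an analytic density vanishing at infinity, the shocks are identified up to order, sign and scale if and only if three conditions hold: $L$ contains a positive vector, no volatility is a nontrivial monomial in the volatilities, and the density satisfies a rank condition. These conditions are sufficient for every smooth positive density. For Gaussian and Student shocks the first two imply the third. In particular, one volatility factor with positive, rationally independent loadings identifies any number of dependent shocks with an analytic density. For stationary ergodic data, we estimate $g$ consistently over compact classes when $L=\mathbb R^d$ and the rank condition holds. For the identified linear VAR, we give a $\sqrt n$-consistent and asymptotically normal two-step estimator, under integrability conditions that allow shocks with no mean.

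*MSC:* 62M10, 62G05, 62F12.

*Keywords:* heteroskedasticity, identification, nonlinear structural VAR, resonance, self-weighting.

## 1. Introduction

Financial and macroeconomic series tend to be skewed and heavy-tailed, and their volatility clusters. A standard description of one such series is

$$y_t=\theta_0^\top Z_{t-1}+\sigma_t\eta_t, \tag{1.1}$$

where $Z_{t-1}$ holds a constant and $p$ lags, $\{\eta_t\}$ is i.i.d. and $\sigma_t$ is predictable. Traditionally $\theta_0$ is pinned down by giving $\eta_t$ mean or median zero. She, Dai and Ling (2025) observed that this convention is unnecessary. The sign of the noise has the same law at every level of volatility, and this singles out $\theta_0$ once the volatility moves. They built on this a $\sqrt n$-consistent estimator that needs no volatility model.

For several series, centering is only one of three conventions. Consider

$$Y_t=g(Z_{t-1},\varepsilon_t),\qquad \varepsilon_t=(\sigma_{1t}\eta_{1t},\dots,\sigma_{dt}\eta_{dt})^\top. \tag{1.2}$$

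To recover the shocks $\eta_t$, one usually also takes $g$ linear and the components of $\eta_t$ uncorrelated. Identification through heteroskedasticity then requires that no two volatilities be proportional; see Sentana and Fiorentini (2001), Rigobon (2003), Lewis (2021) and Milunovich (2026).

Each of these two further conventions has been relaxed separately. With $g$ linear, Weber (2010), Klein and Vella (2010) and Xu et al. (2026) allow dependent shocks. With $g$ nonlinear, Hyvärinen, Sasaki and Turner (2019), Morioka, Hälvä and Hyvärinen (2021) and Virolainen (2026) use conditionally independent shocks. Khemakhem et al. (2020) allow dependence, but the conditional density must be a coordinatewise exponential tilt of a fixed one. A rescaled correlated Gaussian vector is not of this form.

Other nonlinear results use shifts in location. Matzkin (2008) and Berry and Haile (2018) have an excluded shifter for each equation. Duffy and Mavroeidis (2026) use lags that move the location over the whole space and do not enter the volatility. In Saengkyongam et al. (2024) the shifts are linear in an observed variable, and in von Kügelgen et al. (2025) the latent law is Gaussian. On the negative side, Kolesár and Plagborg-Møller (2025) find very wide identified sets for a nonparametric version of identification through heteroskedasticity; see also Gouriéroux and Lee (2025).

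To our knowledge, it has not been determined what volatility identifies in (1.2) when all three conventions are dropped together. We answer this for smooth invertible models in which the volatility is a function of the observed past and varies continuously in the sense of Assumption 2.2. There are three contributions.

- *The identified set.* Under a rank condition, the only ambiguity besides relabelling is a change of coordinates that commutes with the movements of the volatility. If all volatilities can rise together, such a change is a polynomial of bounded degree (Theorem 3.1).

- *A necessary and sufficient condition.* For analytic densities vanishing at infinity, identification is equivalent to three explicit conditions (Theorem 3.2). The central one excludes identities $\sigma_i=\sigma_1^{k_1}\cdots\sigma_d^{k_d}$. In degree zero it is the non-degeneracy condition of She, Dai and Ling. In degree one it is the classical non-proportionality condition. The higher degrees appear only in nonlinear models.

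- *Estimation without a volatility model.* For stationary ergodic data, a nonparametric contrast is consistent over compact classes when the volatility has full dimension and the rank condition holds (Theorem 5.1). In the linear VAR, combining it with orthant probabilities gives the rate $\sqrt n$ whenever the model is identified and Assumption 4.2 holds (Theorem 5.2).

The main difficulty is that a competing model may use a different volatility and a different density. We show that the law of the score forces the two log-volatilities to be affine functions of each other. This step uses two classical facts: a non-degenerate law has a compact group of linear symmetries (Billingsley, 1966), and local Euclidean isometries are affine. The passage from commutation to polynomials is the classical argument for contractions in normal form theory (Sternberg, 1957; Guysinsky and Katok, 1998), from which we borrow the word resonance.

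Section 2 states the model. Section 3 treats identification. Section 4 constructs the estimators and Section 5 gives their limits. All proofs are in the Appendix.

Products, quotients, exponentials and logarithms of vectors are coordinatewise, and $a\cdot b$ is the inner product. The $i$th unit vector is $\iota_i$. For $k\in\mathbb N^d$, with $0\in\mathbb N$, put $x^k=\prod_i x_i^{k_i}$, of degree $\sum_i k_i$. The image of a law $\mu$ under a map $h$ is $h_\#\mu$. Smooth means $C^\infty$, and analytic means real-analytic on $\mathbb R^d$. A *scaled permutation* is a matrix with exactly one nonzero entry in each row and column.

## 2. Models and Assumptions

Let $Z_{t-1}=(1,Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$. Let $X_{t-1}$ be the information observed before time $t$. It contains $Z_{t-1}$, and may contain the whole past and exogenous variables. In (1.2), $\sigma_t=\sigma(X_{t-1})$ for a measurable function with values in $(0,\infty)^d$, and $\eta_t$ is independent of $X_{t-1}$ with density $f$.

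We drop the time index until Section 4 and write $g_z=g(z,\cdot)$. We take $Z$ to have full support in $\{1\}\times\mathbb R^{dp}$. Under the next assumption, this holds once the model has run for $p$ periods.

**Assumption 2.1.** (i) $g$ is continuous, and each $g_z$ is a smooth diffeomorphism of $\mathbb R^d$ onto itself. (ii) $f$ is smooth and positive.

**Assumption 2.2.** There is a linear subspace $L\ne\{0\}$ of $\mathbb R^d$ with $\log\sigma(X)\in L$ almost surely. For almost every $z$, the support $\mathcal S_z$ of $\log\sigma(X)$ given $Z=z$ has non-empty interior in $L$.

No moment, centering, symmetry or independence condition is placed on the components of $\eta$.

Assumption 2.2 says that $\log\sigma=\Lambda v$, with unknown loadings $\Lambda$ and an unknown number of factors $v$ that still vary continuously when the lags are fixed. Such variation can come from a volatility with longer memory than the mean, or from exogenous variables. The case $L=\mathbb R^d$ is a nonparametric version of the noise in Bollerslev (1990). Any factor of $\sigma$ that is a continuous function of $Z$ can be moved into $g$, which is why we take $L$ linear rather than affine.

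Call a structure $(g,\sigma,f)$ *admissible* if it satisfies Assumptions 2.1–2.2 for some $L$. A second structure $(\tilde g,\tilde\sigma,\tilde f)$ is *equivalent* to it if it gives the same conditional law of $Y$ given $X$. This means that

$$\tilde\eta=\tilde g_Z^{-1}(Y)/\tilde\sigma(X)$$

is independent of $X$ with density $\tilde f$. The shocks are *identified* if every equivalent admissible structure has $\tilde\eta=H\eta$ almost surely, for some constant scaled permutation $H$.

**Remark 2.1.** She, Dai and Ling let $\sigma_t$ depend on past innovations, whereas we require it to depend on observed variables. Some such requirement is needed. If $\sigma_t$ were hidden and i.i.d., then $\varepsilon_t$ would be i.i.d., and $g_z\circ h^{-1}$ would fit the data for every diffeomorphism $h$.

## 3. The Intrinsic Identification of the Shocks

### 3.1. The identified set

Let $f_u$ be the density of $e^u\eta$, so that $f_u(x)=e^{-\sum_i u_i}f(e^{-u}x)$. A *resonance* is a pair $(i,k)$ with $k\in\mathbb N^d$, $k\ne\iota_i$ and $k-\iota_i\perp L$. Equivalently, $\sigma_i=\sigma^k$ almost surely. Its degree is that of $k$. The three conditions are as follows.

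**(C1)** $L$ contains a vector with all entries positive.

**(C2)** There is no resonance.

**(C3)** For almost every $z$, $\mathcal S_z$ contains a connected set $U$, open in $L$, such that the vectors $\nabla_x\log\{f_u(x)/f_v(x)\}$, $u,v\in U$, span $\mathbb R^d$ for all $x$ in a dense subset of $\mathbb R^d$.

Condition (C3) asks that likelihood ratios between volatility states distinguish nearby outcomes. Let $\mathcal C_L$ be the group of smooth diffeomorphisms $r$ of $\mathbb R^d$ such that

$$r(e^ux)=e^ur(x)\qquad\text{for all }u\in L,\ x\in\mathbb R^d. \tag{3.1}$$

**Theorem 3.1.** *Let $(g,\sigma,f)$ be admissible.*

*(i) For each $r\in\mathcal C_L$, the structure $(g_z\circ r^{-1},\sigma,r_\#f)$ is admissible and equivalent, and its shocks are $r(\eta)$.*

*(ii) Suppose (C3) holds, and let $(\tilde g,\tilde\sigma,\tilde f)$ be admissible and equivalent. For almost every $z$ there are a permutation matrix $P_z$, a map $r_z\in\mathcal C_L$ and a vector $b_z$ such that*

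$$\tilde g_z^{-1}\circ g_z=P_z\circ r_z,\qquad \log\tilde\sigma=P_Z\log\sigma+b_Z\quad\text{a.s.}$$

*If $L=\mathbb R^d$, the second structure need only satisfy Assumption 2.1.*

*(iii) Under (C1), only finitely many $k\in\mathbb N^d$ satisfy $k-\iota_i\perp L$. The group $\mathcal C_L$ consists of the diffeomorphisms whose $i$th coordinate is a linear combination of the corresponding monomials $x^k$, for each $i$.*

**Theorem 3.2.** *Let $(g,\sigma,f)$ be admissible.*

*(i) Under (C1)–(C3), the shocks are identified. For every equivalent admissible structure, $\tilde g_z^{-1}\circ g_z$ is a scaled permutation for all $z$. If $L=\mathbb R^d$, both conclusions extend to equivalent structures that satisfy only Assumption 2.1.*

*(ii) If the shocks are identified, then (C1) and (C2) hold. If also $f$ is analytic and tends to zero at infinity, then (C3) holds.*

Under (C1)–(C3), therefore, the whole structural function is identified up to the labels, signs and units of the noise. In particular, so is the path $g(z,0)$ that the system follows without shocks. In (1.1) this is $\theta_0^\top z$.

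### 3.2. The verification of the rank condition

**Proposition 3.1.** *For an admissible structure satisfying (C1), condition (C3) holds in each of the following cases.*

*(a) $f$ is analytic, and no nonzero integer vector is orthogonal to $L$.*

*(b) $f$ is Gaussian or multivariate Student, with any center, any positive definite scatter matrix and any degrees of freedom, and there is no resonance of degree one.*

*(c) $\mathcal S_z=\mathbb R^d$ for almost every $z$.*

Together with Theorem 3.2, this gives the following.

**Corollary 3.1.** *Let $(g,\sigma,f)$ be admissible. Gaussian and Student shocks are identified if and only if (C1) and (C2) hold. Shocks with any analytic density are identified if $L=\mathbb R^d$, or if $L$ is spanned by one vector with positive, rationally independent entries.*

**Remark 3.1.** Take $d=2$ and one volatility factor $\varsigma$.

- If $\sigma=(\varsigma^2,\varsigma^3)$, Gaussian shocks are identified whatever their correlation.
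- If $\sigma=(\varsigma,\varsigma^2)$, they are not, because $\eta_2$ can be replaced by $\eta_2+c\eta_1^2$. By Theorem 3.1, no other type of ambiguity arises.
- If $\sigma=(\varsigma^2,\varsigma^3)$ and $f\propto\exp(-x_1^6-x_2^4)$, all likelihood ratios are functions of $x_1^6+x_2^4$. Then (C3) fails and the shocks are not identified, although they are independent.

**Remark 3.2.** Theorem 3.1(ii) is informative without (C1). Let $L$ be spanned by $\iota_1$, so that only one shock is heteroskedastic. Under (C3), the maps $g_z\circ e^u\circ g_z^{-1}$ are identified. They give the outcome that would have occurred had that shock been multiplied by any positive constant. For centered bivariate Gaussian shocks, (C3) holds exactly when the correlation is nonzero, since the likelihood ratios then reveal both $x_1^2$ and $x_1x_2$.

**Remark 3.3.** When $L\ne\mathbb R^d$, two restrictions should be kept in mind. Competing structures must satisfy Assumption 2.2, although their number of factors and their loadings are free. Smoothness also matters: in the first example of Remark 3.1, the $C^1$ map $(x_1,x_2+|x_1|^{3/2})$ satisfies (3.1).

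### 3.3. The linear model

Consider the structural VAR

$$A_0Y=\Phi_0Z+\sigma\eta,\qquad A_0\text{ invertible}. \tag{3.2}$$

Among linear structures, only the two lowest degrees of resonance matter.

**Theorem 3.3.** *Let (3.2) be admissible. The following are equivalent.*

*(a) There is no resonance of degree zero or one.*

*(b) Every equivalent linear structure $(A,\Phi,\tilde\sigma,\tilde f)$, with $\tilde\sigma$ unrestricted, has $(A,\Phi)=(CA_0,C\Phi_0)$ for a scaled permutation $C$.*

This is close in spirit to Weber (2010) and Xu et al. (2026). We need the present version, with an unknown center, no moments and possibly a single factor, for Theorem 5.2.

## 4. Feasible Estimation Strategies

We observe $Y_{1-p},\dots,Y_n$, and write $g_0$ for the true structural function.

**Assumption 4.1.** $\{Y_t\}_{t\in\mathbb Z}$ is strictly stationary and ergodic, and $X_{t-1}=(Y_{t-1},Y_{t-2},\dots)$.

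### 4.1. A nonparametric contrast

Let $\mu_t$ be the law of $Y_t$ given $X_{t-1}$, and let $\rho$ be the bounded Lipschitz metric. We use any forecasts $\hat\mu_t$ such that

$$\rho(\hat\mu_t,\mu_t)\overset{p}{\longrightarrow}0\qquad(t\to\infty). \tag{4.1}$$

No rate is required, and such forecasts always exist. Algoet (1992) constructs a single scheme whose estimate from $Y_{-1},\dots,Y_{-k}$ converges weakly, almost surely as $k\to\infty$, to the law of $Y_0$ given the infinite past. It does so for every stationary ergodic process in a Polish space. By stationarity, applying it to $Y_{t-1},\dots,Y_1$ gives (4.1).

Fix continuous functions $\varphi_1,\varphi_2,\dots$, bounded by one, whose integrals determine laws on $\mathbb R^d$. For a candidate $g$, a lag vector $z$ and a law $\mu$, let $\xi$ have law $(g_z^{-1})_\#\mu$. Let $\mathrm{med}|\xi|$ be the vector of lower medians of the $|\xi_i|$, with zeros replaced by ones. Put

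$$\Psi(g,z,\mu)=\Big(2^{-j}E\varphi_j\big(\xi/\mathrm{med}|\xi|\big)\Big)_{j\ge1}\in\ell^2 .$$

At the truth, $\Psi(g_0,Z_{t-1},\mu_t)$ is constant. With $\hat\Psi_t(g)=\Psi(g,Z_{t-1},\hat\mu_t)$, we therefore use the contrast

$$\hat Q_n(g)=\frac1n\sum_{t=1}^n\Big\|\hat\Psi_t(g)-\frac1n\sum_{l=1}^n\hat\Psi_l(g)\Big\|^2 . \tag{4.2}$$

### 4.2. Two-step estimation in the linear model

Let $\theta=(A,\Phi)$, where $A$ has unit diagonal, and regard $\theta$ as the vector of its free entries. Put $\varepsilon_t(\theta)=AY_t-\Phi Z_{t-1}$. Let $\psi(x)\in\mathbb R^{2^d}$ list the indicators of the open orthants, and let $\tau_0=E\psi(\eta_t)$. Whatever the volatility,

$$E[\psi(\varepsilon_t(\theta_0))\mid X_{t-1}]=\tau_0 .$$

For $d=1$ this is the restriction used by She, Dai and Ling. Write

$$R_t=\big(|Z_{t-1}|+\max_i\sigma_{it}\big)\big/\min_i\sigma_{it}.$$

**Assumption 4.2.**

(i) $\theta_0$ is interior to a compact set $\Theta$ on which $A$ is invertible. No other point of $\Theta$ equals $(CA_0,C\Phi_0)$ for a scaled permutation $C$.

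(ii) $\int(1+|x_{-i}|)\sup_{x_i}f(x)\,dx_{-i}<\infty$ for each $i$, where $x_{-i}$ omits the $i$th coordinate.

(iii) The weight $w_t\in(0,1]$ is a known function of finitely many lags, and $E(w_tR_t)<\infty$.

Part (i) fixes the labels. Part (ii) holds for multivariate Student laws with any positive degrees of freedom. Part (iii) is self-weighting in the sense of Ling (2005). For example, $w_t=1/|Z_{t-1}|$ works when the volatilities are bounded below and their ratios are integrable.

In the manner of Bierens (1982), enumerate all monomials in the variables $\tanh Y_{i,t-l}$, $l\ge1$, as $a_{1t},a_{2t},\dots$, with $a_{jt}$ using only the first $j$ lags. Put $W_t=w_t(2^{-j}a_{jt})_{j\ge1}\in\ell^2$. For $\vartheta=(\theta,\tau)$ with $\tau\in[0,1]^{2^d}$, define

$$m_n(\vartheta)=\frac1n\sum_{t=1}^nW_t\otimes\{\psi(\varepsilon_t(\theta))-\tau\}.$$

Unobserved early values are set to zero. This changes $m_n$ by $O(1/n)$ uniformly, and we ignore it. Let $\Theta_n$ consist of the points of $\Theta$ with coordinates in $n^{-1}\mathbb Z$.

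*Step 1.* Among the $\theta\in\Theta_n$ with $\min_\tau\|m_n(\theta,\tau)\|\le n^{-1/3}$, let $\check\theta_n$ minimize $\hat Q_n$. If there is no such $\theta$, choose any point of $\Theta_n$.

*Step 2.* Let $\hat\vartheta_n=(\hat\theta_n,\hat\tau_n)$ minimize $\|m_n(\theta,\tau)\|$ over all $\tau$ and all $\theta\in\Theta_n$ with $|\theta-\check\theta_n|\le n^{-1/4}$.

Step 1 selects the right root of the orthant equations, and Step 2 supplies the rate.

## 5. Asymptotic Theory of the Estimators

Let $\mathcal G$ be a class of functions satisfying Assumption 2.1(i). Give it a metric for locally uniform convergence of $(z,y)\mapsto g_z^{-1}(y)$. Let $\mathcal G_0$ be the set of $g\in\mathcal G$ for which $g_z^{-1}\circ g_{0,z}$ is a scaled permutation for every $z$.

**Theorem 5.1.** *Suppose Assumptions 2.1, 2.2 and 4.1 and condition (C3) hold with $L=\mathbb R^d$. Let $\mathcal G$ be compact and contain $g_0$. If $\hat g_n\in\mathcal G$ satisfies $\hat Q_n(\hat g_n)\le\inf_{\mathcal G}\hat Q_n+o_p(1)$, then the distance from $\hat g_n$ to $\mathcal G_0$ tends to zero in probability.*

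**Theorem 5.2.** *Suppose model (3.2) satisfies Assumptions 2.1, 2.2, 4.1 and 4.2 and has no resonance of degree zero or one. Then $\vartheta\mapsto Em_n(\vartheta)$ has an injective derivative $G$ at $\vartheta_0=(\theta_0,\tau_0)$, and*

$$\sqrt n(\hat\vartheta_n-\vartheta_0)\overset{d}{\longrightarrow}N\big(0,\ (G^*G)^{-1}G^*\,\Xi\,G(G^*G)^{-1}\big),$$

*where $*$ denotes the adjoint and $\Xi=E(W_tW_t^*)\otimes\{\operatorname{diag}(\tau_0)-\tau_0\tau_0^\top\}$.*

By Theorem 3.3, the resonance hypothesis in Theorem 5.2 is exactly the condition for identification. Relevance of the instruments is a conclusion here, whereas it is Assumption 6.2 in She, Dai and Ling. Their result, on the other hand, covers locally stationary volatility, and ours does not. We claim no efficiency for $\hat\vartheta_n$ and no rate for $\hat g_n$.

## Appendix: Proofs of Theorems 3.1–3.3, Proposition 3.1 and Theorems 5.1–5.2

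For a smooth positive density $f$, let $S_f(x)$ have entries $-1-x_i\partial_i\log f(x)$. Then $\nabla_u\log f_u(x)=S_f(e^{-u}x)$.

**Lemma A.1.** *If $v\ne0$, then $v\cdot S_f$ is not constant on any open orthant.*

*Proof.* Otherwise $f_{tv}$ is proportional to $f$ on that orthant for every real $t$. The law of $\eta$ conditioned on the orthant is then invariant under multiplication by $e^{tv}$. If $v_i\ne0$, this gives $\log|\eta_i|$ a translation-invariant probability law, which is impossible. $\square$

**Proof of Theorem 3.1.** Part (i) follows from $r(\sigma\eta)=\sigma r(\eta)$.

For (ii), let $\tilde L$ be the subspace of the second structure. If $L=\mathbb R^d$ and that structure satisfies only Assumption 2.1, take $\tilde L=\mathbb R^d$. Fix $z$ outside a null set and put $h=\tilde g_z^{-1}\circ g_z$. By equivalence, $h_\#f_{\log\sigma}=\tilde f_{\log\tilde\sigma}$ almost surely given $Z=z$.

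*Step 1: the second volatility is a smooth function of the first.* For $u\in L$, define

$$\kappa(u)=\log\mathrm{med}|h(e^u\eta)|-\log\mathrm{med}|\tilde\eta|. \tag{A.1}$$

The laws involved have positive densities. So the medians are unique and positive, and $\kappa$ is continuous. If $h_\#f_u=\tilde f_v$, then $v=\kappa(u)$. The set of $u\in L$ with

$$\kappa(u)\in\tilde L,\qquad h_\#f_u=\tilde f_{\kappa(u)} \tag{A.2}$$

is closed and has conditional probability one. It therefore contains $\mathcal S_z$.

Let $u_0$ be interior to $\mathcal S_z$. By Lemma A.1, the functions $\partial\tilde f_v/\partial v_i$ at $v=\kappa(u_0)$ are linearly independent. Hence there is a smooth compactly supported $\varphi:\mathbb R^d\to\mathbb R^d$ for which $v\mapsto\int\varphi\tilde f_v$ has an invertible derivative at $\kappa(u_0)$. By (A.2), $\int\varphi\tilde f_{\kappa(u)}=\int(\varphi\circ h)f_u$, and the right side is smooth in $u$. The inverse function theorem shows that $\kappa$ is smooth near $u_0$.

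*Step 2: this function is affine.* By (A.2), for all $x$ and all $u\in\mathcal S_z$,

$$\log f_u(x)=\log\tilde f_{\kappa(u)}(h(x))+\log|\det Dh(x)|.$$

Differentiating at an interior point $u$ in a direction $c\in L$ gives

$$c\cdot S_f(e^{-u}x)=\{D\kappa(u)c\}\cdot S_{\tilde f}\big(e^{-\kappa(u)}h(x)\big).$$

Define the random linear forms $T(c)=c\cdot S_f(\eta)$ on $L$ and $\tilde T(c)=c\cdot S_{\tilde f}(\tilde\eta)$ on $\tilde L$. If $x$ has density $f_u$, then $e^{-u}x$ has density $f$ and $e^{-\kappa(u)}h(x)$ has density $\tilde f$. Thus

$$T\overset d=\tilde T\circ D\kappa(u)\qquad\text{for every interior point }u. \tag{A.3}$$

By Lemma A.1, $T(c)$ vanishes almost surely only if $c=0$. So $D\kappa(u):L\to\tilde L$ is injective, and $\dim L\le\dim\tilde L$. The reverse inequality is trivial if $L=\mathbb R^d$. Otherwise it follows by exchanging the two structures, which is legitimate because (C3) has not yet been used. Hence $D\kappa(u)$ is bijective.

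Let $\mathcal O$ be the set of linear maps $O:L\to L$ with $T\circ O\overset d=T$. Its elements are injective, so it is a group, and it is closed. It is also bounded. Indeed, if $\|O_j\|\to\infty$, a limit point $O\ne0$ of $O_j/\|O_j\|$ would satisfy $T\circ O=0$ almost surely. Averaging over the compact group $\mathcal O$ gives an invariant inner product $\langle\cdot,\cdot\rangle$ on $L$.

Take $U$ from (C3), fix $u_0\in U$, and put $B=D\kappa(u_0)$ and $K=B^{-1}\kappa$. By (A.3), $DK(u)\in\mathcal O$ on $U$. In orthonormal coordinates, $\langle\partial_iK,\partial_jK\rangle$ is therefore constant. It follows that $\langle\partial_l\partial_iK,\partial_jK\rangle$ is antisymmetric in $(i,j)$. It is also symmetric in $(l,i)$, so it vanishes. The $\partial_jK$ form a basis, so $D^2K=0$. Since $U$ is connected, $D\kappa=B$ on $U$.

*Step 3: $h$ intertwines the two scalings.* Fix $c\in L$ and define the vector field

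$$N(x)=cx-Dh(x)^{-1}\{(Bc)h(x)\}.$$

For $u\in U$, a smooth compactly supported scalar $\varphi$ and small $t$, Step 2 gives

$$E\varphi\big(h(e^{u+tc}\eta)\big)=E\varphi\big(e^{\kappa(u)+tBc}\tilde\eta\big).$$

Differentiate at $t=0$ and change variables on the right by (A.2). This gives $\int\nabla(\varphi\circ h)\cdot N\,f_u=0$. As $\varphi$ is arbitrary,

$$\operatorname{div}N+N\cdot\nabla\log f_u=0\qquad\text{for all }u\in U.$$

Subtracting two of these equations and using (C3) gives $N=0$ on a dense set, and hence everywhere. So $e^{-tBc}h(e^{tc}x)$ has zero derivative in $t$, and

$$h(e^cx)=e^{Bc}h(x)\qquad\text{for all }c\in L,\ x\in\mathbb R^d. \tag{A.4}$$

*Step 4: $B$ is a permutation.* Differentiating (A.4) at $x=0$ gives $J\operatorname{diag}(e^c)=\operatorname{diag}(e^{Bc})J$, where $J=Dh(0)$. As $J$ is invertible, there is a permutation $\pi$ with $J_{\pi(i),i}\ne0$ for all $i$. Then $(Bc)_{\pi(i)}=c_i$, so $B$ is the restriction of a permutation matrix $P$. By (A.4), $r=P^{-1}\circ h$ lies in $\mathcal C_L$. By (A.1), $\kappa(u)=Pu+\kappa(0)$. This proves (ii), with $b_z=\kappa(0)$.

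For (iii), take $\lambda\in L$ with positive entries, and let $q$ be the integer part of $\lambda_{\max}/\lambda_{\min}$. If $k-\iota_i\perp L$, then $\lambda\cdot k=\lambda_i$, so $k$ has degree at most $q$.

Let $r\in\mathcal C_L$. By (3.1), the Taylor coefficient of $x^k$ in $r_i$ vanishes unless $k-\iota_i\perp L$. Subtract from $r_i$ its Taylor polynomial of degree $q$. The remainder $\bar r_i$ is $O(|x|^{q+1})$ near zero, and it satisfies $\bar r_i(x)=e^{t\lambda_i}\bar r_i(e^{-t\lambda}x)$. For fixed $x$, as $t\to\infty$,

$$|\bar r_i(x)|=O\big(e^{t\{\lambda_{\max}-(q+1)\lambda_{\min}\}}\big)\longrightarrow0 .$$

So $\bar r_i=0$. Conversely, polynomial maps of the stated form satisfy (3.1). $\square$

**Lemma A.2.** *Suppose $f$ is analytic, (C1) holds and (C3) fails. Then there is a nonzero analytic vector field $N$ with $\operatorname{div}N=0$ and $N\cdot\nabla f_u=0$ for all $u\in L$.*

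*Proof.* Put $\ell_u=\log(f_u/f)$. By analyticity in $u$, the span in (C3) is the same for every non-empty open $U$, and equals the span of $\{\nabla\ell_u(x):u\in L\}$. If this were $\mathbb R^d$ at one point, analyticity in $x$ would make it so on a dense set. Its maximal dimension $d'$ over $x$ is therefore less than $d$.

Choose a point $x_0$ and functions $q_1,\dots,q_{d'}$ among the $\ell_u$ with independent gradients at $x_0$. Add linear functions $q_{d'+1},\dots,q_{d-1}$ that keep the gradients independent there. Define $N$ by

$$N(x)\cdot a=\det\big(\nabla q_1(x),\dots,\nabla q_{d-1}(x),a\big),\qquad a\in\mathbb R^d .$$

Then $N(x_0)\ne0$, and $\operatorname{div}N=0$ because mixed partial derivatives cancel. By the maximality of $d'$, $N\cdot\nabla\ell_u=0$ everywhere. So $N\cdot\nabla\log f_u$ does not depend on $u\in L$. For positive $\lambda\in L$,

$$\nabla\log f_{t\lambda}(x)=e^{-t\lambda}(\nabla\log f)(e^{-t\lambda}x)\longrightarrow0\qquad(t\to\infty).$$

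The common value is therefore zero. $\square$

**Proof of Theorem 3.2.** (i) By Theorem 3.1(ii)–(iii) and (C2), $h_z=\tilde g_z^{-1}\circ g_z$ is a scaled permutation for almost every $z$.

The map $(z,x)\mapsto(z,\tilde g_z(x))$ is a continuous bijection of a Euclidean space, hence a homeomorphism by invariance of domain. So $h_z(x)$ is continuous in $z$. An invertible pointwise limit of scaled permutations is a scaled permutation. Thus $h_z$ is one for every $z$. The positions and signs of its nonzero entries are locally constant in $z$, hence constant.

By Theorem 3.1(ii), $\tilde\eta=H_Z\eta$ with $H_z=\operatorname{diag}(e^{-b_z})h_z$. For almost every $z$, $H_z$ maps $f$ to $\tilde f$. Comparing medians of absolute values determines the absolute values of its entries. So $H_Z$ is almost surely constant.

(ii) Suppose (C1) fails. By Gordan's alternative, $L^\perp$ contains a nonzero vector $\alpha$ with nonnegative entries. The function $I(x)=\prod_{i:\alpha_i>0}|x_i|^{\alpha_i}$ satisfies $I(e^ux)=I(x)$ for $u\in L$. Take $v\in L\setminus\{0\}$ and a smooth function $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put

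$$r(x)=e^{\chi(I(x))v}x.$$

This map is smooth, has the smooth inverse $e^{-\chi(I(x))v}x$, and satisfies (3.1). It is the identity near zero but not everywhere, so it is not linear. By Theorem 3.1(i), the shocks are not identified.

Suppose (C1) holds and $(i,k)$ is a resonance. For positive $\lambda\in L$, the equation $\lambda\cdot k=\lambda_i$ with $k\ne\iota_i$ forces $k_i=0$. Then $r(x)=x+x^k\iota_i$ lies in $\mathcal C_L$ and is not a scaled permutation. Again the shocks are not identified.

Finally, suppose $f$ is analytic and tends to zero at infinity, (C1) holds and (C3) fails. Take $N$ from Lemma A.2. Its trajectories stay in level sets of $f$, which are compact, so its flow $\phi_t$ exists for all $t$. This flow preserves Lebesgue measure and every function $f_u$, $u\in L$. Hence $(g_z\circ\phi_t^{-1},\sigma,f)$ is admissible and equivalent, with shocks $\phi_t(\sigma\eta)/\sigma$.

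If the shocks were identified, every $\phi_t$ would be a scaled permutation. By continuity from $\phi_0$, it would be diagonal with positive entries. As it preserves the law of $\eta$, it would be the identity. This contradicts $N\ne0$. $\square$

**Proof of Proposition 3.1.** In cases (a) and (b), suppose (C3) fails and take $N$ from Lemma A.2.

(a) Avoiding countably many proper subspaces of $L$, choose a positive $\lambda\in L$ for which the numbers $\lambda\cdot k$, $k\in\mathbb N^d$, are distinct. Write $\log f=\sum_kc_kx^k$ near zero. Choose $x$ with nonzero coordinates and $N(x)\ne0$, and put $v=N(x)/x$. For all large $t$,

$$0=N(x)\cdot\nabla\log f_{t\lambda}(x)=\sum_kc_k\,(v\cdot k)\,x^ke^{-t\lambda\cdot k}.$$

The series converges absolutely. Its exponents are distinct, and only finitely many lie below any bound. So $c_k(v\cdot k)=0$ for every $k$. This makes $v\cdot S_f$ constant near zero, and hence everywhere, contrary to Lemma A.1.

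(b) Here $f$ is a function, with nonvanishing derivative, of a quadratic polynomial $q$ whose quadratic part is positive definite. Choose $\lambda\in L$ with positive, distinct entries. Then $N\cdot\nabla\{q(e^{-t\lambda}x)\}=0$ for all $t$. Let $q_i$ collect the terms of $q$ with $\lambda\cdot k=2\lambda_i$. Comparing exponentials in $t$ gives $N\cdot\nabla q_i=0$.

The polynomial $q_i$ contains $\beta_ix_i^2$ with $\beta_i>0$. Its other possible terms are $x_jx_l$ with $j\ne l$ and $\lambda_j+\lambda_l=2\lambda_i$, and $x_j$ with $\lambda_j=2\lambda_i$. At the point with coordinates $x_j=\epsilon^{\lambda_j^2}$, all of these are $o(x_i^2)$ as $\epsilon\downarrow0$. So the matrix with entries $x_j\partial_jq_i/x_i^2$ tends to $\operatorname{diag}(2\beta_i)$. The Jacobian determinant of $(q_1,\dots,q_d)$ is thus a nonzero polynomial. This forces $N=0$, a contradiction.

(c) Take $U=\mathbb R^d$ and $x$ with nonzero coordinates. If $a$ is orthogonal to all the vectors in (C3), then $(a/x)\cdot S_f(e^{-u}x)$ does not depend on $u$. The points $e^{-u}x$ fill an orthant, so $a=0$ by Lemma A.1. $\square$

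**Proof of Theorem 3.3.** A resonance $(i,k)$ of degree zero or one gives the affine map $x+x^k\iota_i$ in $\mathcal C_L$. Then (b) fails, by Theorem 3.1(i).

Assume (a), and choose $\lambda\in L$ with $0,\lambda_1,\dots,\lambda_d$ distinct. For an equivalent linear structure, put $C=AA_0^{-1}$ and $\Delta=\Phi-C\Phi_0$. Given $Z=z$ and $\log\sigma=u$, the vector $C(e^u\eta)-\Delta z$ has the law of a positive coordinatewise multiple of $\tilde\eta$.

To avoid moments we use a depth region (Tukey, 1975). Let $\mathcal K$ be the intersection of all closed half-spaces of $f$-probability at least $1-\epsilon$, where $0<\epsilon<\min_{|a|=1}P(a\cdot\eta>1)$. This set is compact and contains the unit ball, and its construction commutes with invertible affine maps. So $C(e^u\mathcal K)-\Delta z$ is a positive coordinatewise multiple of one fixed convex body. The uniform law on it therefore has a fixed correlation matrix and fixed ratios of means to standard deviations. By continuity this holds for all $u\in\mathcal S_z$, for almost every $z$.

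Let $\Sigma$ be the covariance of the uniform law on $\mathcal K$, and put

$$\Omega(u)=C\operatorname{diag}(e^u)\,\Sigma\,\operatorname{diag}(e^u)C^\top .$$

Then $\det\Omega(u)/\prod_i\Omega_{ii}(u)$ is constant on an open subset of $L$, and hence on $L$ by analyticity. The determinant of $\Omega(t\lambda)$ is proportional to $e^{2t\sum_j\lambda_j}$. Also, $\Omega_{ii}(t\lambda)$ lies between two constant multiples of $\sum_jC_{ij}^2e^{2t\lambda_j}$. Letting $t\to\infty$ and $t\to-\infty$ gives

$$\sum_i\max\{\lambda_j:C_{ij}\ne0\}=\sum_j\lambda_j=\sum_i\min\{\lambda_j:C_{ij}\ne0\}.$$

So each row of $C$ has one nonzero entry, and $C$ is a scaled permutation.

If $C_{ij}\ne0$, the $i$th ratio of mean to standard deviation is a constant plus a nonzero multiple of $(\Delta z)_ie^{-u_j}$. Since $u_j$ varies on $\mathcal S_z$, we get $\Delta z=0$ for almost every $z$. Hence $\Delta=0$. $\square$

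**Lemma A.3.** *Suppose Assumptions 2.1 and 4.1 hold, and $\mathcal G$ is compact and contains $g_0$. Then $\hat Q_n$ converges in probability, uniformly on $\mathcal G$, to a continuous function $Q\ge0$ with $Q(g_0)=0$. Every zero of $Q$ is the structural function of an equivalent structure satisfying Assumption 2.1.*

*Proof.* Let $\mu$ have a positive density. Suppose $g^{(j)}\to g$ in $\mathcal G$ and $\mu^{(j)}\to\mu$ weakly. The corresponding laws of $\xi$ converge weakly to a law with positive density, so the medians converge too. Thus $\Psi(g^{(j)},z,\mu^{(j)})\to\Psi(g,z,\mu)$.

Put $\Psi_t(g)=\Psi(g,Z_{t-1},\mu_t)$. By this continuity and the compactness of $\mathcal G$, the bounded stationary variables

$$\omega_t(\delta)=\sup_{g\in\mathcal G}\ \sup_{\rho(\mu,\mu_t)\le\delta}\|\Psi(g,Z_{t-1},\mu)-\Psi_t(g)\|$$

decrease to zero as $\delta\downarrow0$. With (4.1), this gives $E\sup_g\|\hat\Psi_t(g)-\Psi_t(g)\|\to0$.

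The ergodic theorem in the separable Banach space of continuous functions on $\mathcal G$ now gives uniform convergence to $Q(g)=E\|\Psi_1(g)-E\Psi_1(g)\|^2$. We have $Q(g)=0$ exactly when the residual $g_Z^{-1}(Y)$, divided by its conditional absolute medians, has a conditional law that does not depend on $X$. This holds at $g_0$. At any zero, take these medians as $\tilde\sigma$ and the common density, which is smooth and positive, as $\tilde f$. $\square$

**Proof of Theorem 5.1.** Conditions (C1) and (C2) hold for $L=\mathbb R^d$. By Lemma A.3 and Theorem 3.2(i), all zeros of $Q$ lie in $\mathcal G_0$. Also $Q(\hat g_n)\to0$ in probability. Continuity of $Q$ and compactness of $\mathcal G$ finish the proof. $\square$

**Proof of Theorem 5.2.** Write $\psi_t(\theta)=\psi(\varepsilon_t(\theta))$ and $\pi_t(\theta)=E[\psi_t(\theta)\mid X_{t-1}]$. Below, $c$ denotes finite constants.

*Step 1: the derivative.* We have $\varepsilon_t(\theta)=\varepsilon_t+F\varepsilon_t-\Delta Z_{t-1}$, where

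$$F=(A-A_0)A_0^{-1},\qquad\Delta=\Phi-\Phi_0-F\Phi_0$$

are linear in $\theta-\theta_0$. Add an index $0$ by setting $F_{i0}=-(\Delta Z_{t-1})_i$ and $\sigma_{0t}=x_0=1$. For $\theta$ near $\theta_0$ and $\eta_t=x$, the $i$th residual has the sign of $x_i+\zeta_i$, where

$$\zeta_i=\frac1{1+F_{ii}}\sum_{0\le j\le d,\ j\ne i}F_{ij}\frac{\sigma_{jt}}{\sigma_{it}}x_j,\qquad|\zeta_i|\le c\,|\theta-\theta_0|\,R_t\,(1+|x_{-i}|).$$

The sign can change only if $|x_i|\le|\zeta_i|$. So Assumption 4.2(ii) gives

$$P\{\psi_t(\theta)\ne\psi_t(\theta_0)\mid X_{t-1}\}\le c\,|\theta-\theta_0|\,R_t. \tag{A.5}$$

Fix an orthant with signs $s\in\{-1,1\}^d$, and put $s_0=1$. Change the $d$ factors of its indicator one at a time, and integrate the $i$th difference first over $x_i$. If $x_{-i}$ has nonzero coordinates and $\theta$ is close enough to $\theta_0$, the other signs do not change on $|x_i|\le|\zeta_i|$. The integral is then $s_i\zeta_if(x)|_{x_i=0}+o(|\theta-\theta_0|)$ if $x_{-i}$ has signs $s_{-i}$, and zero otherwise.

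By dominated convergence, $\pi_t$ has a derivative $\dot\pi_t$ at $\theta_0$, with $\|\dot\pi_t\|\le cR_t$ and

$$\{\dot\pi_t(\theta-\theta_0)\}_s=\sum_{i=1}^d\ \sum_{0\le j\le d,\ j\ne i}s_is_jF_{ij}\,\frac{\sigma_{jt}}{\sigma_{it}}\,\gamma_{ij}(s). \tag{A.6}$$

Here $\gamma_{ij}(s)\in(0,\infty)$ is the integral of $|x_j|f$ over the face $x_i=0$ of the orthant. By (A.5) and Assumption 4.2(iii),

$$G(\vartheta-\vartheta_0)=E\big[W_t\otimes\{\dot\pi_t(\theta-\theta_0)-(\tau-\tau_0)\}\big].$$

*Step 2: $G$ is injective.* Suppose $G(\vartheta-\vartheta_0)=0$. The $a_{jt}$ include the constant one, are closed under products, and generate the $\sigma$-field of $X_{t-1}$. Since $w_t>0$, the monotone class theorem shows that (A.6) equals $(\tau-\tau_0)_s$ almost surely, for every $s$.

Choose $\lambda\in L$ with $\lambda_0=0,\lambda_1,\dots,\lambda_d$ distinct. For almost every $z$, the identity extends by continuity to $\mathcal S_z$. Evaluate it along a short segment through an interior point $u$ in the direction $\lambda$, with $u_0=0$. Exponentials with distinct rates are linearly independent. Hence $\tau=\tau_0$, and for each $a\ne0$ and every $s$,

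$$\sum_{(i,j):\,\lambda_j-\lambda_i=a}s_is_jF_{ij}\,e^{u_j-u_i}\gamma_{ij}(s)=0 .$$

Because the $\lambda_i$ are distinct, the pairs in this sum form disjoint paths on $\{0,\dots,d\}$. We can therefore choose $s$, with $s_0=1$, so that $s_is_jF_{ij}\ge0$ for all these pairs at once. Every term must then vanish.

Thus $F$ is diagonal, and $\Delta z=0$ for almost every $z$. Since $A-A_0=FA_0$ has zero diagonal and $A_0$ has unit diagonal, $F=0$. Hence $\theta=\theta_0$.

*Step 3: expansions.* Write $m_n(\vartheta)=M_n(\theta)+D_n(\vartheta)$, where

$$M_n(\theta)=\frac1n\sum_tW_t\otimes\{\psi_t(\theta)-\pi_t(\theta)\},\qquad D_n(\vartheta)=\frac1n\sum_tW_t\otimes\{\pi_t(\theta)-\tau\}.$$

The quantity

$$\sup_{0<|\theta-\theta_0|\le\delta}\frac{|\pi_t(\theta)-\tau_0-\dot\pi_t(\theta-\theta_0)|}{|\theta-\theta_0|}$$

is at most $cR_t$ for small $\delta$, and tends to zero with $\delta$. The ergodic theorem and dominated convergence give

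$$D_n(\vartheta)=G(\vartheta-\vartheta_0)+o_p(1)\,|\vartheta-\vartheta_0|, \tag{A.7}$$

uniformly in $\tau$ and in $\theta$ over any shrinking neighborhood of $\theta_0$.

For $M_n$ we use the inequality of Freedman (1975). A martingale $M$ with increments bounded by $c$ and predictable variation $V$ satisfies

$$P(|M|\ge x,\ V\le v)\le2\exp\{-x^2/(2v+2cx)\}.$$

Apply it to the coordinates of $nM_n(\theta)$, with the factor $2^{-j}$ removed. Take a union bound over $j\le n$, the orthants and the polynomially many points of $\Theta_n$. Coordinates with $j>n$ contribute $O(2^{-n})$. The choice $x=n^{3/5}$, $v=n$ gives

$$\max_{\theta\in\Theta_n}\|M_n(\theta)\|=O_p(n^{-2/5}). \tag{A.8}$$

If $|\theta-\theta_0|\le2n^{-1/4}$, then (A.5) bounds the predictable variations for $n\{M_n(\theta)-M_n(\theta_0)\}$ by $cn^{-1/4}\sum_tw_tR_t=O_p(n^{3/4})$. The choice $x=n^{9/20}$, $v=n^{4/5}$ shows that $M_n(\theta)-M_n(\theta_0)=o_p(n^{-1/2})$ uniformly over these grid points. With (A.7), uniformly over them and over $\tau$,

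$$m_n(\vartheta)=M_n(\theta_0)+G(\vartheta-\vartheta_0)+o_p\big(n^{-1/2}+|\vartheta-\vartheta_0|\big). \tag{A.9}$$

*Step 4: the limit.* Let $\theta_n$ be a grid point nearest to $\theta_0$. By (A.7)–(A.8), it satisfies the constraint defining $\check\theta_n$ with probability tending to one. Then $\hat Q_n(\check\theta_n)\le\hat Q_n(\theta_n)$, which tends to zero in probability by Lemma A.3.

By Theorem 3.3 and Assumption 4.2(i), $\theta_0$ is the only zero of $Q$ in $\Theta$. So $\check\theta_n$ is consistent. Now (A.7), (A.8) and the injectivity of $G$ give $\check\theta_n-\theta_0=O_p(n^{-1/3})$. With probability tending to one, the search region for $\hat\theta_n$ therefore lies within $2n^{-1/4}$ of $\theta_0$ and contains every grid point within $n^{-1/4}/2$ of it.

Put $\vartheta^\circ=\vartheta_0-(G^*G)^{-1}G^*M_n(\theta_0)$, and let $M^\perp$ be the component of $M_n(\theta_0)$ orthogonal to the range of $G$. Since $E\|M_n(\theta_0)\|^2=O(1/n)$, rounding $\vartheta^\circ$ to the grid gives a feasible point with probability tending to one. By (A.9),

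$$\|m_n(\hat\vartheta_n)\|\le\|M^\perp\|+o_p(n^{-1/2}).$$

Applying (A.9) at $\hat\vartheta_n$ gives first $\hat\vartheta_n-\vartheta_0=O_p(n^{-1/2})$, and then

$$\|M^\perp\|^2+\|G(\hat\vartheta_n-\vartheta^\circ)\|^2\le\|M^\perp\|^2+o_p(n^{-1}).$$

Therefore

$$\sqrt n(\hat\vartheta_n-\vartheta_0)=-\frac1{\sqrt n}\sum_{t=1}^n(G^*G)^{-1}G^*\big[W_t\otimes\{\psi(\eta_t)-\tau_0\}\big]+o_p(1).$$

The summands are finite-dimensional, bounded, stationary and ergodic martingale differences. The martingale central limit theorem gives the stated limit. $\square$

## References

Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20** 901–941.

Berry, S. T. and Haile, P. A. (2018). Identification of nonparametric simultaneous equations models with a residual index structure. *Econometrica* **86** 289–315.

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* **20** 105–134.

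Billingsley, P. (1966). Convergence of types in $k$-space. *Z. Wahrsch. Verw. Gebiete* **5** 175–179.

Bollerslev, T. (1990). Modelling the coherence in short-run nominal exchange rates: a multivariate generalized ARCH model. *Rev. Econ. Stat.* **72** 498–505.

Duffy, J. A. and Mavroeidis, S. (2026). Identification in (endogenously) nonlinear SVARs is easier than you think. arXiv:2604.07718.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Gouriéroux, C. and Lee, Q. (2025). Identification of impulse response functions for nonlinear dynamic models. arXiv:2506.13531.

Guysinsky, M. and Katok, A. (1998). Normal forms and invariant geometric structures for dynamical systems with invariant contracting foliations. *Math. Res. Lett.* **5** 149–163.

Hyvärinen, A., Sasaki, H. and Turner, R. E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*. arXiv:1805.08651.

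Khemakhem, I., Monti, R. P., Kingma, D. P. and Hyvärinen, A. (2020). ICE-BeeM: identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*. arXiv:2002.11537.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *J. Econometrics* **154** 154–164.

Kolesár, M. and Plagborg-Møller, M. (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Lewis, D. J. (2021). Identifying shocks via time-varying volatility. *Rev. Econ. Stud.* **88** 3086–3124.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. *J. R. Stat. Soc. Ser. B* **67** 381–393.

Matzkin, R. L. (2008). Identification in nonparametric simultaneous equations models. *Econometrica* **76** 945–978.

Milunovich, G. (2026). Identification through heteroskedasticity in one lemma: partial identification, an eigenvalue construction, and a caution on rank tests. arXiv:2610.41361.

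Morioka, H., Hälvä, H. and Hyvärinen, A. (2021). Independent innovation analysis for nonlinear vector autoregressive process. *AISTATS*.

Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57** 1027–1057. (The source of the projection argument that ends the proof of Theorem 5.2.)

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Stat.* **85** 777–792.

Saengkyongam, S., Rosenfeld, E., Ravikumar, P., Pfister, N. and Peters, J. (2024). Identifying representations for intervention extrapolation. *ICLR*.

Sentana, E. and Fiorentini, G. (2001). Identification, estimation and testing of conditionally heteroskedastic factor models. *J. Econometrics* **102** 143–164.

She, R., Dai, L. and Ling, S. (2025). A two-step estimating approach for heavy-tailed AR models with non-zero median GARCH-type noises. arXiv:2506.11509.

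Sternberg, S. (1957). Local contractions and a theorem of Poincaré. *Amer. J. Math.* **79** 809–824.

Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congr. Math. (Vancouver)* **2** 523–531.

Virolainen, S. (2026). A fully nonlinear structural vector autoregressive model identified via independent innovation analysis. arXiv:2608.03486.

von Kügelgen, J., Ketterer, J., Vollenweider, M., Scholkemper, M., Shen, X., Meinshausen, N. and Peters, J. (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

Weber, E. (2010). Structural conditional correlation. *J. Financ. Econom.* **8** 392–407.

Xu, D., Parkkonen, L., Magliacane, S. and Hyvärinen, A. (2026). Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330.
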